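\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\zbar}{\overline{z}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prbm}{Problem}
\newtheorem*{Prbm*}{Problem}
\newtheorem{Ex}{Example}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{The probability that a quadratic transportation problem between planar point clouds is solved by a permutation}
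\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

\subsection{Introduction}
In applications, the optimal transportation problem (OT) is often solved between two clouds of $N$ points. Kantorovich's relaxation then loses nothing, because the vertices of the set of plans are permutations by Birkhoff's theorem. In \cite{Jeong}, Jeong studies the quadratic optimal transportation problem (QOT), where the cost is integrated twice against the plan, and motivates it by algorithms which act on point clouds. For clouds $x_1,\dots,x_N$ and $y_1,\dots,y_N$, the Monge formulation of QOT is a quadratic assignment problem.
\begin{Prbm*}[0-1]
\begin{equation*}
\min_{\sigma \text{ permutation}} \ \frac{1}{N^2}\sum_{i,k} c(x_i,y_{\sigma(i)},x_k,y_{\sigma(k)}).
\end{equation*}
\end{Prbm*}
The Kantorovich formulation is posed on the nonnegative matrices $P$ whose row and column sums are $1/N$.
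\begin{Prbm*}[0-2]
\begin{equation*}
\min_{P} \ \sum_{i,j,k,l} c(x_i,y_j,x_k,y_l)P_{ij}P_{kl}.
\end{equation*}
\end{Prbm*}
For the positive semi-definite costs of \cite{Jeong}, and in particular for the squared costs, Problem (0-2) is a convex program, and its minimum need not be at a vertex. Suppose that the clouds are independent samples from two densities between which QOT is solved by a smooth map. How likely is it that Problems (0-1) and (0-2) have the same value? We show that in the plane this probability tends to an explicit limit, which is typically strictly between $0$ and $1$.

\begin{Thm*}[Limit law, rough statement]
Let $c$ be a smooth squared cost, possibly with a linear term, which has a regular Monge solution between two planar densities and is non-resonant. There is an explicit trace class operator $K\geq 0$ such that
\begin{equation*}
\lim_{N\to\infty}\PP[\text{Problem (0-2) is solved by a permutation}]=\frac{1}{\det(I+K)}.
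\end{equation*}
The number of independent cycles in the support of the solution converges in law to a sum of independent Bernoulli variables with means $\lambda_l/(1+\lambda_l)$, where $\lambda_l$ are the eigenvalues of $K$. These cycles have diameter of order one.
\end{Thm*}

The precise statement is Theorem \ref{thm: main}. The Fredholm determinant compares the second variation of QOT with that of the classical problem in which one copy of the plan is frozen. Thus it measures the non-locality pointed out in \cite[Example 5]{Jeong}. Non-resonance excludes only a discrete set of interaction strengths. For instance, if we minimize $\|I-t\int x\otimes y\,d\pi\|^2$ between uniform samples of the unit disk, where $0<t<4$ and $t\neq 2$, the probability tends to $1-t/4$.

When the total cost is concave, a permutation is always optimal (\cite{MaronLipman}, \cite{Vayer}). In the convex case this fails already for two points \cite[Example 1]{WangZhang}. Convex relaxations have been studied extensively in graph matching, where there is a planted permutation and one asks when the minimizer recovers it or stays close to it (\cite{ABK}, \cite{MVVW}). The support of the minimizer has also been estimated for quadratic forms with independent entries on the simplex \cite{ChenPittel}. For classical planar random matching, much is known about the optimal value (\cite{AKT}, \cite{AGT}, \cite{FengMordant}). We know of no earlier result on the probability above, or on the face containing the solution, for QOT between independent samples.

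The form of the answer is suggested by convex geometry. The dimension of the face which contains the projection of a point onto a polytope is the rank of the derivative of the projection \cite{MW}. Its distribution for a random point is governed by the Steiner formula (\cite[Chapter 4]{Schneider}, \cite{AB}). This suggests the formula after an average over the cost. Our task is to prove it for a fixed cost, without knowing the microscopic structure of the optimal matching. We average over measure preserving rearrangements of one cloud instead, in the spirit of the statistical tilt symmetry of disordered media \cite{SVBO}. These rearrangements account for the perturbations of the cost which are of first order near the graph of the Monge solution. A second order perturbation is a change of Riemannian metric. In the plane it is the sum of a change of coordinates and a conformal change, and we show that the cycles detect neither. This step uses dimension two, and we make no claim in higher dimensions or for resonant costs.

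In Section \ref{sec: setting} we define $K$ and give examples. Section \ref{sec: prop} collects estimates for the discrete problem, and Section \ref{sec: limit} proves the limit law. The appendices contain the results which we quote and the proof of Lemma \ref{lem: decomposition}.

\subsection{Notations}
The sets $X,Y\subset\R^2$ are diffeomorphic to the closed unit disk, and $Z=X\times Y$. Smooth means $C^\infty$ up to the boundary. The probability measures $\mu$ on $X$ and $\nu$ on $Y$ have smooth positive densities, denoted by the same letters. The space $H$ is a real separable Hilbert space. We write $b(\gamma)=\int b\,d\gamma$ for a function $b$ and a signed measure $\gamma$ on $Z$. A function $\phi(x)+\psi(y)$ is called \emph{separable}. Constants $C$ do not depend on $N$ or on the sample. Two points of $X$ are joined in $X$ by a path whose length is at most $C$ times their distance, and Taylor expansions are taken along such paths.

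\section{Quadratic transportation between point clouds}\label{sec: setting}

\subsection{The problem}
Let $\ell:Z\to\R$ and $S:Z\to H$ be smooth, and let
\begin{equation}\label{eqn: cost}
c(z,\zbar)=\ell(z)+\ell(\zbar)+\langle S(z),S(\zbar)\rangle .
\end{equation}
This cost is positive semi-definite. For $\ell=0$ and $H=L^2(\omega)$ it is a squared cost with square root $S$. As in \cite{Jeong}, we put $S^h=\langle S,h\rangle$ and $c_\pi=\int c(\cdot,\zbar)\,d\pi(\zbar)$. For an orthonormal basis $(h_l)$ of $H$, the Sobolev embedding and Parseval's identity give
\begin{equation}\label{eqn: summable}
\sum_l\|S^{h_l}\|_{C^k}^2<\infty\quad\text{for every }k.
\end{equation}

\begin{Def}
Let $T:X\to Y$ be a diffeomorphism with $T_\sharp\mu=\nu$, and let $\pi=(\id\times T)_\sharp\mu$. We call $T$ a \emph{regular Monge solution} if there is a smooth function $e$ such that $c_\pi-e$ is separable, $e(x,T(x))=0$, and $e(x,y)\geq\kappa|y-T(x)|^2$ for some $\kappa>0$.
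\end{Def}

We assume throughout that such a $T$ exists. Up to terms which depend only on the marginals of $\gamma$, we have $\frac12\iint c\,d\gamma d\gamma=e(\gamma)+\frac12|S(\gamma)-S(\pi)|^2$. In particular, $\pi$ is the unique solution between $\mu$ and $\nu$. We identify $Y$ with $X$ by $T$ and replace $S$ by $S-S(\pi)$. After changing $\kappa$, we then have
\begin{equation*}
Y=X,\quad \nu=\mu,\quad T=\id,\quad S(\pi)=0,\quad \kappa|x-y|^2\leq e\leq C|x-y|^2 .
\end{equation*}

Let $\bz=(x_1,\dots,x_N,y_1,\dots,y_N)$ have the law $\PP=\mu^{\otimes 2N}$ on $\Omega=X^{2N}$. We identify an $N\times N$ matrix $\rho$ with the measure $\sum\rho_{ij}\delta_{(x_i,y_j)}$, and its support with a bipartite graph on the rows and the columns. Problem (0-2) becomes the following.

\begin{Prbm}\label{prbm: sample}
Minimize $J(\bz,P)=e(P)+\frac12|S(P)|^2$ among the nonnegative matrices $P$ with row and column sums $1/N$.
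\end{Prbm}

From now on, $P=P(\bz)$ is the solution of least Euclidean norm. The \emph{cycle space} of a bipartite graph is the space of matrices supported on it with zero row and column sums. We regard a simple cycle as an element of this space with entries $\pm1$. Let $D_N$ be the dimension of the cycle space $\T_0$ of the support of $P$. It is the dimension of the face whose relative interior contains $P$, so $D_N=0$ exactly when $P$ is a permutation.

\subsection{The second variation}
The matrix $g(x)=D^2_{yy}e(x,x)=-D^2_{xy}e(x,x)\geq 2\kappa I$ is a Riemannian metric on $X$. For a function $b$ on $Z$, put
\begin{equation*}
\theta_b(x)=D_yb(x,x).
\end{equation*}
Let $\V$ be the space of smooth vector fields $\eta$ on $X$ which are tangent to $\partial X$ and satisfy $\dv(\mu\eta)=0$. By solving a Neumann problem, we can write each smooth field $\theta$ as $g\eta+\nabla\psi$ with a unique $\eta\in\V$, which we denote by $\Lambda\theta$. The map $\Lambda$ is continuous in the $C^\infty$ topology, and $\theta$ is a gradient if and only if it is orthogonal to $\V$ in $L^2(\mu)$. For $\eta,u\in\V$, define
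\begin{equation*}
L\eta=\int D_yS(x,x)\eta(x)\,d\mu\in H,\qquad \En(\eta,u)=\int g(\eta,u)\,d\mu+\langle L\eta,Lu\rangle .
\end{equation*}
Moving the target points of $\pi$ by the flow of $\eta$ for a time $\tau$ raises $e(\cdot)+\frac12|S(\cdot)|^2$ by $\frac{\tau^2}{2}\En(\eta,\eta)+o(\tau^2)$. For the classical problem with the cost $c_\pi$, only the first term of $\En$ is present.

\begin{Def}
The operator $K$ on $H$ is given by $Kh=L\Lambda\theta_{S^h}$. Equivalently, it is the symmetric operator with
\begin{equation*}
\langle Kh,h\rangle=\min_{\psi}\int g^{-1}\big(\theta_{S^h}-\nabla\psi,\ \theta_{S^h}-\nabla\psi\big)\,d\mu .
\end{equation*}
\end{Def}
It has finite trace by \eqref{eqn: summable}. We fix an orthonormal basis $(h_l)$ with $Kh_l=\lambda_lh_l$. Since $K=LL^*$ for the inner product $\int g\,d\mu$ on $\V$, the number $\det(I+K)=\prod_l(1+\lambda_l)$ is the determinant of $\En$ relative to that inner product.

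\subsection{Non-resonance}
We call a pair $v=(\xi,\eta)$ of smooth vector fields on $X$ \emph{admissible} if both are tangent to $\partial X$. We write
\begin{equation*}
\partial_vb=\xi(x)\cdot D_xb+\eta(y)\cdot D_yb,\qquad m(v)=(\partial_vS)(\pi),\qquad b^v=\partial_ve+S^{m(v)} .
\end{equation*}
Note that $\theta_{\partial_ve}=g(\eta-\xi)$. Hence, for $\eta,u\in\V$,
\begin{equation}\label{eqn: theta bv}
\int\theta_{b^{(0,\eta)}}\cdot u\,d\mu=\En(\eta,u).
\end{equation}

\begin{Lem}\label{lem: decomposition}
Every smooth function $b$ on $Z$ can be written as
\begin{equation*}
b=(\text{separable})+\partial_{v_b}e+\zeta(y)e+b_3,
\end{equation*}
where $v_b$ is admissible and $b_3$ vanishes on the diagonal with its derivatives of order at most two. The terms $v_b$, $\zeta$ and $b_3$ can be chosen to depend on $b$ linearly and continuously in the $C^\infty$ topology.
\end{Lem}
The proof is in Appendix \ref{sec: proof lem}. We fix one such choice.

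\begin{Def}
Define $M$ on $H$ by $Mh=m(v_{S^h})$. The cost is \emph{non-resonant} if $I+M$ is invertible.
\end{Def}

\begin{Rmk}\label{rmk: resonance}
The operator $M$ is Hilbert--Schmidt by \eqref{eqn: summable}. For $t>0$, the cost
\begin{equation*}
c(z,\zbar)+(t-1)\langle S(z)-S(\pi),S(\zbar)-S(\pi)\rangle
\end{equation*}
has the form \eqref{eqn: cost} and the same regular Monge solution. Its operators are $tK$ and $tM$. It is therefore non-resonant for all small $t$, and for all but finitely many $t$ in each bounded interval.
\end{Rmk}

\subsection{Examples}
\begin{Ex}
Let $\mu=\nu$ be uniform on the unit disk, and consider the squared cost with the matrix valued square root $S=I-t\,x\otimes y$, where $0<t<4$. Since $\int x\otimes x\,d\mu=I/4$, the identity is a regular Monge solution with $e=\frac{g_0}{2}|x-y|^2$ and $g_0=t(1-t/4)$. The field $\theta_{S^h}=-t\,h^{\top}x$ is a gradient when $h$ is symmetric, and it belongs to $\V$ when $h$ is antisymmetric. Thus $K$ has one nonzero eigenvalue,
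\begin{equation*}
\lambda=\frac{t^2}{4g_0}=\frac{t}{4-t}.
\end{equation*}
The construction in Appendix \ref{sec: proof lem} gives $MI=0$, and $Mh=\lambda h$ for antisymmetric $h$. For symmetric trace-free $h$ it gives $v_{S^h}=(\xi,\xi)$, where $\xi-\frac{t}{2g_0}hx$ is holomorphic. The holomorphic part contributes nothing to $\int(\xi\otimes x+x\otimes\xi)\,d\mu$, because $\xi$ is tangent to the circle. So $Mh=-\lambda h$, and the only resonance is at $t=2$. For the other values of $t$, a permutation is optimal with probability tending to $1-t/4$.
\end{Ex}

\begin{Ex}
Let $\mu=\nu$ be any smooth positive density, and let
\begin{equation*}
c=\tfrac12|x-y|^2+\tfrac12|\xbar-\ybar|^2+t\,\exp(-|x-\xbar|^2)\,\langle y-x,\ybar-\xbar\rangle .
\end{equation*}
Here $S$ vanishes on the diagonal, and the identity is a regular Monge solution for each $t>0$. The nonzero eigenvalues of $K$ are those of the integral operator with kernel $t\exp(-|x-\xbar|^2)$, compressed to the closure of $\V$ in $L^2(\mu)$. There are infinitely many of them. So for non-resonant $t$, the limit of $D_N$ takes every nonnegative integer value with positive probability.
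\end{Ex}

\section{Elementary properties}\label{sec: prop}

\subsection{Distance estimates}
Put $f=S(P)$ and $a=e+S^f$. The vector $f$ plays the role of the dual variable in \cite[Section 4]{Jeong}. For each feasible $P'$,
\begin{equation}\label{eqn: expansion}
J(\bz,P')-J(\bz,P)=a(P'-P)+\tfrac12|S(P'-P)|^2,\qquad a(P'-P)\geq0,
\end{equation}
where the inequality is the first order condition at $P$. Hence every solution minimizes the linear cost $a$ and gives the same $f$.

The \emph{tight graph} $G$ is the union of the supports of the minimizers of $a$. Let $\T\supset\T_0$ be its cycle space. By linear programming duality, there are numbers with $\phi_i+\psi_j\leq a(x_i,y_j)$ and equality on $G$. Thus $a(\rho)=0$ for $\rho\in\T$.

Let $\mu_N$ and $\nu_N$ be the empirical measures of the two clouds, and let $r=W_2(\mu_N,\mu)+W_2(\nu_N,\mu)$. Lemma \ref{lem: matching} gives
\begin{equation}\label{eqn: moments}
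\E r^4\leq CN^{-2}\log^3N .
\end{equation}
The passage from an $L^2$ bound to an $L^\infty$ bound in the next lemma follows a familiar idea, see \cite{BJR}.

\begin{Lem}\label{lem: distance}
We have $|f|\leq Cr$. Every minimizer $P'$ of $a$ satisfies $\int|x-y|^2dP'\leq Cr^2$ and $W_2(P',\pi)\leq Cr$. Every edge of $G$ satisfies $|x_i-y_j|\leq Cr^{1/2}$. Moreover, there are a function $\phi$ on $X$ and numbers $\psi_j$ with
\begin{equation*}
a(x_i,y_j)=\phi(x_i)+\psi_j\ \text{ on }G,\qquad \|\phi\|_{W^{1,2}}\leq Cr,\qquad \|\phi\|_{W^{1,\infty}}\leq Cr^{1/2}.
\end{equation*}
\end{Lem}
\begin{proof}
Gluing the optimal couplings with $\mu$ gives a feasible $P^0$ with $W_2(P^0,\pi)\leq r$. Then $e(P^0)\leq Cr^2$ and $|S(P^0)|\leq Cr$, so that $\frac12|f|^2\leq J(\bz,P^0)\leq Cr^2$. Let $\bar u^2=\int|x-y|^2dP'$. We have $W_2(P',\pi)\leq C(\bar u+r)$, and hence $|S(P')|\leq C(\bar u+r)$. Now $a(P')\leq a(P^0)$ gives $\kappa\bar u^2\leq Cr^2+Cr\bar u$. This proves the assertions about $P'$.

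Let $\Delta(x)$ be the distance from $(x,x)$ to the support of $P$. It is Lipschitz and $\int\Delta^2d\mu\leq W_2(P,\pi)^2\leq Cr^2$. Therefore $\sup\Delta\leq Cr^{1/2}$.

Define $\phi(x)=\min_j(a(x,y_j)-\psi_j)$, and let $\Gamma$ be the set of pairs $(x,y_j)$ which attain the minimum. It is $a$-cyclically monotone and contains $G$. We claim that
\begin{equation}\label{eqn: maximal}
u:=|x-y|\leq C\big(r+\Delta^*(x)\big)\quad\text{for }(x,y)\in\Gamma,
\end{equation}
where $\Delta^*$ is the Hardy--Littlewood maximal function of $\Delta\mathbf 1_X$. Take an integer $n$ and points $p_0=x,p_1,\dots,p_n=y$ in $X$ with consecutive distances at most $Cu/n$. Suppose first that $\Delta(p_k)\leq u/n$ for $0<k<n$. Choose $(x^k,y^k)$ in the support of $P$ within $u/n$ of $(p_k,p_k)$. Compare the pairs $(x,y)$ and $(x^k,y^k)$ with the pairs $(x,y^1),(x^1,y^2),\dots,(x^{n-1},y)$. Cyclical monotonicity yields
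\begin{equation*}
\kappa u^2\leq Cu^2/n+C|f|u,
\end{equation*}
with $C$ independent of $n$. We fix $n$ large and obtain $u\leq Cr$. Otherwise $\Delta(p_k)>u/n$ for some $k$. Then $\Delta\geq u/(2n)$ on a set of area at least $u^2/C$ within distance $Cu$ of $x$, so $u\leq C\Delta^*(x)$. This proves \eqref{eqn: maximal}, and with it the bound on the edges.

For almost every $x$ we have $|\nabla\phi(x)|=|D_xa(x,y)|\leq C(|x-y|+r)$ for some $(x,y)\in\Gamma$. We shift the potentials so that $\phi$ has mean zero. The bounds on $\phi$ follow from \eqref{eqn: maximal}, the maximal inequality and Poincar\'e's inequality.
\end{proof}

\subsection{Moving the sample}
Let $w$ be a vector field on $\Omega$ which moves each sample point by a smooth field on $X$ tangent to $\partial X$. An admissible $v=(\xi,\eta)$ is identified with the field which moves all $x_i$ by $\xi$ and all $y_j$ by $\eta$. We take the divergence with respect to $\PP$, so that
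\begin{equation}\label{eqn: ibp}
\E[\partial_w\Psi+\Psi\dv w]=0\quad\text{for smooth }\Psi\text{ on }\Omega .
\end{equation}
The notation $(\partial_wb)(\rho)$ means the derivative of $b(\rho)$ with the matrix $\rho$ fixed. In $\partial_wa$, the vector $f$ is also fixed. Let $J_1(\bz)$ and $J_2(\bz)$ be the first two derivatives of $J(\cdot,P')$ along the flow of $w$, evaluated at $\bz$ and $P'=P(\bz)$.

\begin{Lem}\label{lem: sobolev}
The function $f$ belongs to $W^{1,2}(\Omega;H)$, and $\E\|Df\|_{HS}^2\leq C$. The vector $U(w)=(\partial_wS)(P)-\partial_wf$ satisfies
\begin{equation}\label{eqn: energy}
\E|U(w)|^2\leq2\,\E[J_2+J_1\dv w].
\end{equation}
\end{Lem}
\begin{proof}
Here $N$ is fixed. Let $\bz'$ be the image of $\bz$ under the flow of $w$ at time $\tau$, and let $P'=P(\bz')$. We use \eqref{eqn: expansion} at $\bz'$ and add $J(\bz,P')-J(\bz,P)\geq0$. This gives
\begin{align*}
&\tfrac12\big|f(\bz')-f(\bz)-\tau(\partial_wS)(P)+O(\tau^2)\big|^2\\
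&\qquad\leq[J(\bz',P)-J(\bz,P)]+[J(\bz,P')-J(\bz',P')]\\
&\qquad=\tau\big(J_1(\bz)-J_1(\bz')\big)+\tfrac{\tau^2}{2}\big(J_2(\bz)+J_2(\bz')\big)+O(\tau^3).
\end{align*}
By a change of variables, the expectation of the last line is $\tau^2\E[J_2+J_1\dv w]+O(\tau^3)$. So the difference quotients of $f$ along $w$ are bounded in $L^2$, and \eqref{eqn: energy} follows from weak lower semi-continuity.

Now let $w$ move a single sample point, in a coordinate direction, with speed $\chi$. Here $0\leq\chi\leq1$ is a cutoff supported in the interior of $X$ with $\int|\nabla\chi|\leq C$. That point carries mass $1/N$. Hence $|J_1|+|(\partial_wS)(P)|\leq C/N$ and $N|J_2|+|\dv w|\leq C(1+|\nabla\chi|)$, and we obtain $\E|\partial_wf|^2\leq C/N$. We let $\chi$ increase to $1$ and sum over the $4N$ coordinates.
\end{proof}

\begin{Lem}\label{lem: identities}
Almost surely, the following statements hold for all $w\in\R^{4N}$.
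\begin{enumerate}
\item[(1)] $(\partial_wa)(\rho)=-\langle S(\rho),\partial_wf\rangle$ for every $\rho\in\T$.
\item[(2)] If $S$ is injective on $\T$, then Problem \ref{prbm: sample} has a unique solution and $U(w)\in S(\T_0)$.
\end{enumerate}
\end{Lem}
\begin{proof}
The gradient of a Sobolev function vanishes almost everywhere on its zero set. Fix a graph and an element $\rho$ of a basis of its cycle space. The function $e(\rho)+\langle S(\rho),f\rangle$ vanishes on the event that $G$ is this graph. This gives (1), since there are finitely many graphs.

The difference of two solutions is an element $\rho\in\T$ with $S(\rho)=0$, which gives the uniqueness in (2). Fix a face $F$ of the feasible polytope. On the open subset of $\Omega$ where $S$ is injective on the direction space of $F$, the minimizer $P_F$ of $J$ over the affine hull of $F$ is a smooth function of $\bz$. If moreover $P$ is in the relative interior of $F$, then $P=P_F$. Almost everywhere on that event, $f$ and $S(P_F)$ have the same gradient. Hence $U(w)=-S(\partial_wP_F)\in S(\T_0)$.
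\end{proof}

\begin{Lem}\label{lem: energy}
The following bounds hold as $N\to\infty$, uniformly over the admissible $v$.
\begin{enumerate}
\item[(1)] $\E|U(v)|^2\leq C\log N\,\|v\|_{C^2}^2$.
\item[(2)] If $v=(0,\eta)$ with $\eta\in\V$, then $\E|U(v)|^2\leq2\En(\eta,\eta)+o(1)\|v\|_{C^2}^2$.
\item[(3)] If $\theta_{b^v}$ is a gradient, then $\E|U(v)|^2\leq o(1)\|v\|_{C^2}^2$.
\end{enumerate}
\end{Lem}
\begin{proof}
Assume $\|v\|_{C^2}\leq1$ and put $m_N=(\partial_vS)(P)$. Lemma \ref{lem: distance} gives $|f|+|m_N-m(v)|\leq Cr$. Therefore
\begin{align*}
J_1&=b^v(P)+\langle f,m_N-m(v)\rangle=b^v(P)+O(r^2),\\
J_2&=(\partial_vb^v)(P)+\langle m_N,m_N-m(v)\rangle+\langle f,(\partial_v^2S)(P)\rangle=(\partial_vb^v)(P)+O(r).
\end{align*}
The variable $\dv v$ is a sum of $2N$ independent, bounded and centered terms, so $\E(\dv v)^2\leq CN$. By \eqref{eqn: moments}, $\E[r+r^2|\dv v|]=o(1)$. Thus \eqref{eqn: energy} becomes
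\begin{equation}\label{eqn: energy two}
\E|U(v)|^2\leq2\,\E\big[(\partial_vb^v)(P)+b^v(P)\dv v\big]+o(1).
\end{equation}
We may subtract any smooth separable function from $b^v$ in \eqref{eqn: energy two}. Indeed, its integral against $P$ is a smooth function of $\bz$, to which \eqref{eqn: ibp} applies.

For (1), subtract the constant $b^v(\pi)$ and use $|b^v(P)-b^v(\pi)|\leq Cr$. For (2), we have $\dv v=0$, and $(\partial_vb^v)(P)=\En(\eta,\eta)+O(r)$ by \eqref{eqn: theta bv}. For (3), let $\theta_{b^v}=\nabla\psi$ and subtract $\psi(y)+b^v(x,x)-\psi(x)$. The remaining function $\tilde b$ is bounded in $C^2$, and it vanishes on the diagonal together with its gradient. Hence $\tilde b(P)=O(r^2)$ and $(\partial_v\tilde b)(P)=O(r)$.
\end{proof}

\subsection{Cycles of the tight graph}
Let $\G_N$ be the event on which the sample points are distinct, Lemma \ref{lem: identities} holds, and
\begin{itemize}
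\item $r\leq N^{-1/2}\log N$ and $\|Df\|_{HS}\leq\log N$;
\item no $60$ of the points $y_j$ form a set of diameter at most $60N^{-0.51}$.
\end{itemize}
The last condition fails with probability at most $CN^{60}(N^{-1.02})^{59}=o(1)$. With \eqref{eqn: moments} and Lemma \ref{lem: sobolev}, this shows that $\PP[\G_N]\to1$. In this subsection we work on $\G_N$ with $N$ large, and we put
\begin{equation*}
\delta=N^{-1/4}\log N .
\end{equation*}
By Lemma \ref{lem: distance}, the edges of $G$ have length $o(\delta)$.

For $\rho\in\T$, put $B_i=\sum_j\rho_{ij}D_xa(x_i,y_j)$. Lemma \ref{lem: identities}(1) shows that $\sum_i|B_i|^2\leq\|Df\|_{HS}^2|S(\rho)|^2$. We call a row $i$ \emph{simple} for $\rho$ if it has exactly two nonzero entries, and we denote their columns by $j(i)$ and $j'(i)$. A row with more nonzero entries is called \emph{branching}. Near the diagonal, $D^2_{xy}a$ is close to $-g$. So a simple row has $|B_i|\geq\kappa|\rho_{ij(i)}||y_{j(i)}-y_{j'(i)}|$, and we obtain
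\begin{equation}\label{eqn: steps}
\Big(\sum_{i\text{ simple}}\rho_{ij(i)}^2\,|y_{j(i)}-y_{j'(i)}|^2\Big)^{1/2}\leq C\log N\,|S(\rho)|.
\end{equation}
If the support of $\rho$ has a cycle space of dimension at most $d$, the sum of $(\text{degree}-2)$ over its vertices is at most $2d$. No vertex has degree one. Hence there are at most $2d$ branching rows, and they contain at most $6d$ nonzero entries.

\begin{Lem}\label{lem: graph}
On $\G_N$, we have $\dim\T\leq N^{0.01}$ and $\max|\rho_{ij}|\leq N^{0.53}|S(\rho)|$ for all $\rho\in\T$. In particular, $S$ is injective on $\T$.
\end{Lem}
\begin{proof}
We first show that cycles are long. Let $\rho$ be a simple cycle of $G$ with $n$ rows, and let $q=\sum_i|y_{j(i)}-y_{j'(i)}|^2>0$. Let $x_*$ be one of its points $x_i$. Replacing $S(x,y)$ by $S(x,y)-S(x_*,y)$ does not change $S(\rho)$, and the $y$-derivative of the new function is at most $C|x-x_*|$. Since the cycle has diameter at most $Cn\delta$, we get $|S(\rho)|\leq Cn\delta\sqrt{nq}$. On the other hand, \eqref{eqn: steps} gives $\sqrt q\leq C\log N|S(\rho)|$. Therefore $n\geq N^{1/7}$.

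Let $d=\lfloor N^{0.01}\rfloor$, and let $\rho\neq0$ be an element of $\T$ whose support has a cycle space of dimension at most $d$. By removing one cycle at a time, we write $\rho$ as a sum of at most $d$ positive multiples of simple cycles whose signs agree with those of $\rho$. Along one of these cycles, all entries of $\rho$ have size at least $\max|\rho_{ij}|/d$. This cycle has at least $N^{1/7}$ rows, and at most $2d$ of them are branching for $\rho$. So it has $60$ consecutive simple rows. By the definition of $\G_N$, one of them has $|y_{j(i)}-y_{j'(i)}|\geq N^{-0.51}$. Now \eqref{eqn: steps} gives
\begin{equation}\label{eqn: sup rho}
\max|\rho_{ij}|\leq CdN^{0.51}\log N\,|S(\rho)|\leq N^{0.53}|S(\rho)| .
\end{equation}

It remains to show that $\dim\T<d$. If not, we delete edges of $G$ until the cycle space has dimension $d$. Fix an integer $k$, and cover $Z$ by disjoint cubes of side $C_kd^{-1/4}$. For suitable $C_k$, the piecewise polynomials of degree less than $k$ on these cubes form a space of dimension less than $d$. Hence some $\rho\neq0$ in the reduced cycle space annihilates all of them. Taylor's formula gives $|S(\rho)|\leq C_k'd^{-k/4}N^2\max|\rho_{ij}|$, which contradicts \eqref{eqn: sup rho} if $k$ is fixed large enough.
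\end{proof}

Consequently, on $\G_N$, each real function $b$ on $Z$ determines a unique vector $[b]\in S(\T)$ with
\begin{equation*}
b(\rho)=\langle[b],S(\rho)\rangle\quad\text{for all }\rho\in\T .
\end{equation*}
It is linear in $b$, depends only on the values of $b$ on $G$, and vanishes when $b$ is separable. Let $\Q$ be the orthogonal projection of $H$ onto $S(\T)$. By the definition and Lemma \ref{lem: identities}(1),
\begin{equation}\label{eqn: brackets}
[S^h]=\Q h,\qquad[\partial_wa]=-\Q\,\partial_wf .
\end{equation}
Outside $\G_N$, we set $[b]=0$ and $\Q=0$.

\begin{Def}
A function $b$ on $Z$, which is smooth in $y$ and may depend on the sample, is \emph{small} if
\begin{equation*}
\|\theta_b\|_{W^{1,2}}\leq\delta^2,\qquad\|\theta_b\|_{W^{1,\infty}}\leq\delta,\qquad|D^2_{yy}b(x,y)|\leq\delta\ \text{ for }|x-y|\leq\delta .
\end{equation*}
\end{Def}

\begin{Lem}\label{lem: small}
There are random variables $\varepsilon_N$, tending to $0$ in probability, such that $|[b]|\leq\varepsilon_N$ for every small $b$.
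\end{Lem}
\begin{proof}
Suppose first that $\theta_b=0$. We may subtract $b(x,x)$. Let $u_i$ be the length of the longest edge of $G$ in row $i$. For two edges $(i,j)$ and $(i,j')$ of $G$, we have
\begin{equation*}
|b(x_i,y_j)-b(x_i,y_{j'})|\leq C\delta u_i|y_j-y_{j'}|,\qquad|b(x_i,y_j)|\leq C\delta^3 .
\end{equation*}
By the theorems of Birkhoff and Carath\'eodory, $G$ is a union of at most $\dim\T+1$ permutations which minimize $a$. Lemmas \ref{lem: distance} and \ref{lem: graph} then give $\sum_iu_i^2\leq CN^{0.01}\log^2N$. Let $\rho\in\T$. We use \eqref{eqn: steps} on the simple rows and Lemma \ref{lem: graph} on the branching rows, and obtain
\begin{equation*}
|b(\rho)|\leq C\big(\delta N^{0.005}\log^2N+N^{0.01}N^{0.53}\delta^3\big)|S(\rho)|\leq N^{-1/5}|S(\rho)| .
\end{equation*}
Thus $|[b]|\leq N^{-1/5}$.

For a general small $b$, define the field $\xi$ by $\theta_{\xi(x)\cdot D_xa}=\theta_b$. This is possible since $D^2_{xy}a(x,x)$ is close to $-g$ in $C^1$, and we have $\|\xi\|_{W^{1,2}}\leq C\delta^2$ and $\|\xi\|_{W^{1,\infty}}\leq C\delta$. The first case applies to a fixed multiple of $b-\xi(x)\cdot D_xa$. By \eqref{eqn: brackets}, it remains to bound $|\partial_{(\xi,0)}f|$.

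Let $\sigma=N^{-1/20}$. Take a smooth partition of unity $(\chi_\alpha)$, indexed by $\alpha\in\sigma\mathbb Z^2$, with $\chi_\alpha$ supported in $B_\sigma(\alpha)$ and $\|\chi_\alpha\|_{C^k}\leq C\sigma^{-k}$ for $k\leq2$. Let $\xi_\alpha$ be the mean of $\xi$ over $B_\sigma(\alpha)$. Put $\xi'=\sum\xi_\alpha\chi_\alpha$, where we sum over the $\alpha$ with $B_{2\sigma}(\alpha)\subset X$. Poincar\'e's inequality in the balls and the trace inequality near $\partial X$ give $\|\xi-\xi'\|_{L^2}\leq C\sigma^{1/2}\delta^2$. The Lipschitz constant of $\xi-\xi'$ is at most $C\delta/\sigma$. Hence
\begin{align*}
|\partial_{(\xi-\xi',0)}f|&\leq\|Df\|_{HS}\sqrt N\,\|\xi-\xi'\|_{L^2(\mu_N)}\\
&\leq C\sqrt N\log N\,\big(\sigma^{1/2}\delta^2+r\delta/\sigma\big)=o(1).
\end{align*}
Finally, $|\partial_{(\xi',0)}f|\leq C\delta\sum_v|\partial_vf|$, where $v$ runs over the $O(\sigma^{-2})$ admissible pairs $(\chi_\alpha\mathbf e,0)$ with $\mathbf e$ a coordinate vector. This bound does not depend on $b$. By Lemma \ref{lem: energy}(1), its expectation is at most $C\delta\sigma^{-4}\log N=o(1)$.
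\end{proof}

\section{The limit law}\label{sec: limit}
The flows of the fields in $\V$ preserve the law of the sample. We now express the random projection $\Q$ through derivatives of $f$ along these flows. For a smooth function $b$, put
\begin{equation*}
\eta_b=\Lambda\theta_{b-S^h},\qquad\text{where }h=(I+K)^{-1}L\Lambda\theta_b .
\end{equation*}
Then $\eta_b\in\V$ depends on $b$ continuously in the $C^\infty$ topology, and $L\eta_b=h$. It follows that
\begin{equation}\label{eqn: eta b}
\En(\eta_b,u)=\int\theta_b\cdot u\,d\mu\quad\text{for all }u\in\V,\qquad\En(\eta_b,\eta_b)\leq C\|\theta_b\|_{L^2}^2 .
\end{equation}

\begin{Prop}\label{prop: key}
Suppose that $c$ is non-resonant. Let $(b_l)$ be a fixed sequence of smooth functions with $\sum_l\|b_l\|_{C^k}^2<\infty$ for every $k$. Then, as $N\to\infty$,
\begin{equation*}
\sum_l\big|[b_l]-U(0,\eta_{b_l})\big|^2\to0\quad\text{in probability.}
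\end{equation*}
\end{Prop}
\begin{proof}
Let $b$ be smooth, and put $h=(I+M)^{-1}m(v_b)$ and $v=v_{b-S^h}$. Then $m(v)=m(v_b)-Mh=h$. Lemma \ref{lem: decomposition} for $b-S^h$ therefore reads
\begin{equation}\label{eqn: split}
b=(\text{separable})+b^v+\zeta(y)e+b_3 .
\end{equation}
There is a $k$, independent of $b$, such that the $C^3$ norms of $v$, $\zeta$, $b_3$ and $\eta_b$ are at most $C\|b\|_{C^k}$. Assume $\|b\|_{C^k}\leq1$. We estimate the terms of \eqref{eqn: split} on $\G_N$.

The function $b_3$ is a bounded multiple of a small function.

For the conformal term we use the discrete potentials of Lemma \ref{lem: distance}. On $G$,
\begin{equation*}
\zeta(y_j)e(x_i,y_j)=\phi(x_i)\zeta(y_j)+\psi_j\zeta(y_j)-\zeta(y_j)S^f(x_i,y_j).
\end{equation*}
The middle term depends only on the column. By Lemma \ref{lem: distance}, $\phi(x)\zeta(y)$ and $\zeta(y)S^f$ are bounded multiples of small functions.

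For $b^v$, put $m_N=(\partial_vS)(P)$ and write
\begin{equation*}
b^v=(\partial_va+S^{m_N})-\langle\partial_vS,f\rangle-S^{m_N-m(v)} .
\end{equation*}
The last two terms are bounded multiples of small functions. By \eqref{eqn: brackets} and Lemma \ref{lem: identities}(2), we have $[\partial_va+S^{m_N}]=\Q U(v)=U(v)$.

Lemma \ref{lem: small} and homogeneity now give, on $\G_N$ and for all smooth $b$,
\begin{equation}\label{eqn: b and U}
|[b]-U(v)|\leq C\varepsilon_N\|b\|_{C^k}.
\end{equation}
By \eqref{eqn: split}, $\theta_b-\theta_{b^v}$ is a gradient. Put $v'=v-(0,\eta_b)$. Then \eqref{eqn: theta bv} and \eqref{eqn: eta b} show that $\theta_{b^{v'}}$ is orthogonal to $\V$, so it is a gradient as well. Lemma \ref{lem: energy}(3) gives
\begin{equation}\label{eqn: flat}
\E|U(v)-U(0,\eta_b)|^2\leq o(1)\|b\|_{C^k}^2 ,
\end{equation}
uniformly in $b$. We conclude by summing the square of \eqref{eqn: b and U}, and \eqref{eqn: flat}, over $b=b_l$.
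\end{proof}

\begin{Thm}\label{thm: main}
Suppose that the cost \eqref{eqn: cost} has a regular Monge solution between $\mu$ and $\nu$ and is non-resonant. Consider independent samples of size $N$ from $\mu$ and $\nu$.
\begin{enumerate}
\item[(1)] With probability tending to one, Problem (0-2) has a unique solution.
\item[(2)] For every $s\in[0,1]$, with the convention $0^0=1$,
\begin{equation*}
\lim_{N\to\infty}\E s^{D_N}=\frac{\det(I+sK)}{\det(I+K)}=\prod_l\frac{1+s\lambda_l}{1+\lambda_l}.
\end{equation*}
In particular, Problems (0-1) and (0-2) have the same value with probability tending to $1/\det(I+K)$.
\item[(3)] Define the diameter of a cycle as the diameter of the set of its points $x_i$. There is a constant $C$ such that, for every $\epsilon>0$,
\begin{equation*}
\limsup_{N\to\infty}\PP[\text{the support of }P\text{ has a cycle of diameter at most }\epsilon]\leq C\epsilon^2 .
\end{equation*}
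\end{enumerate}
\end{Thm}
\begin{proof}
Statement (1) follows from Lemmas \ref{lem: identities} and \ref{lem: graph}. We prove (2) in three steps. Put $\eta_l=\eta_{S^{h_l}}$ and $p_l=\lambda_l/(1+\lambda_l)$, so that $L\eta_l=p_lh_l$. Proposition \ref{prop: key} with \eqref{eqn: summable} gives
\begin{equation}\label{eqn: Q and U}
\sum_l|\Q h_l-U(0,\eta_l)|^2\to0\quad\text{in probability.}
\end{equation}

\emph{Step 1: the rank of $\Q$.} On $\G_N$, let $\Q_0$ be the orthogonal projection onto $S(\T_0)$. It has rank $D_N$, and $U(0,\eta_l)$ lies in its range. Hence
\begin{equation*}
\operatorname{rank}\Q-D_N=\sum_l|(\Q-\Q_0)h_l|^2\leq\sum_l|\Q h_l-U(0,\eta_l)|^2 .
\end{equation*}
The left side is a nonnegative integer. So $D_N=\operatorname{rank}\Q$ with probability tending to one.

\emph{Step 2: averaging over flows.} Fix $n$. Let $E_n$ be the orthogonal projection onto the span of $h_1,\dots,h_n$, which we identify with $\R^n$. Put $\Q_n=E_n\Q E_n$ and $R=\operatorname{diag}(p_1,\dots,p_n)$. Since $(\partial_{(0,\eta_l)}S)(P)=p_lh_l+O(r)$, \eqref{eqn: Q and U} shows that
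\begin{equation}\label{eqn: derivative f}
\partial_{(0,\eta_l)}f-(p_lh_l-\Q h_l)\to0
\end{equation}
in probability. The left side is bounded in $L^2$ by Lemma \ref{lem: energy}(2), so the convergence holds in $L^1$.

Let $\tau=N^{-1/4}$. For $\vartheta\in(0,1)^n$, let $\Phi_\vartheta$ be the time one flow of $\tau\sum_l\vartheta_l\eta_l$. We let it act on $\Omega$ by moving the points $y_j$, and this action preserves $\PP$. Define
\begin{equation*}
F_N(\vartheta)=\tau^{-1}E_nf(\Phi_\vartheta\bz).
\end{equation*}
Then $\E\|F_N\|_{L^1}\leq C\tau^{-1}\E r\to0$. The map $(\vartheta,\bz)\mapsto(\vartheta,\Phi_\vartheta\bz)$ is a diffeomorphism. So $F_N$ is almost surely a Sobolev function, and the chain rule applies. On $X$ we have $\partial_{\vartheta_l}\Phi_\vartheta=\tau\,\eta_l^\vartheta\circ\Phi_\vartheta$, where $\eta_l^\vartheta$ is tangent to $\partial X$ and $\|\eta_l^\vartheta-\eta_l\|_{C^2}\leq C\tau$. By Lemma \ref{lem: energy}(1), replacing $\eta_l^\vartheta$ by $\eta_l$ changes $\partial_{\vartheta_l}F_N$ by $O(\tau\log N)$ in $L^2(\PP)$. Now \eqref{eqn: derivative f} and the invariance of $\PP$ give
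\begin{equation*}
\E\int_{(0,1)^n}\big|DF_N(\vartheta)-\big(R-\Q_n(\Phi_\vartheta\bz)\big)\big|\,d\vartheta\to0 .
\end{equation*}
We apply Lemma \ref{lem: minors} to $(1-s)F_N$ with the matrix $A=I-(1-s)R$. Using the invariance of $\PP$ again, we obtain
\begin{equation}\label{eqn: truncated}
\E\det\big(I-(1-s)\Q_n\big)\to\det\big(I-(1-s)R\big)=\prod_{l\leq n}\frac{1+s\lambda_l}{1+\lambda_l}.
\end{equation}

\emph{Step 3: removing the truncation.} Let $\epsilon_k\in[0,1]$ be the eigenvalues of $\Q(I-E_n)\Q$ on the range of $\Q$. By Sylvester's identity, the determinant on the left of \eqref{eqn: truncated} equals $\prod_k(s+(1-s)\epsilon_k)$. It differs from $s^{\operatorname{rank}\Q}$ by at most $\min(1,\sum_k\epsilon_k)$, and $\sum_k\epsilon_k=\sum_{l>n}|\Q h_l|^2$. By \eqref{eqn: Q and U} and Lemma \ref{lem: energy}(2),
\begin{equation*}
\limsup_{N\to\infty}\E\min\Big(1,\sum_{l>n}|\Q h_l|^2\Big)\leq C\sum_{l>n}\|\eta_l\|_{C^2}^2 .
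\end{equation*}
The right side tends to $0$ as $n\to\infty$, by \eqref{eqn: summable}. With Step 1, this proves the formula in (2). Its last assertion is the case $s=0$, combined with (1).

We turn to (3), where we may assume $\epsilon<1$. Cover $X$ by $O(\epsilon^{-2})$ balls $B_\epsilon(\alpha)$ with centers $\alpha\in X$. Choose smooth cutoffs $0\leq\chi_\alpha\leq1$, equal to $1$ on $B_{2\epsilon}(\alpha)$ and supported in $B_{3\epsilon}(\alpha)$, and put
\begin{equation*}
b_{\alpha,l}(x,y)=\chi_\alpha(x)\big(S^{h_l}(x,y)-S^{h_l}(\alpha,y)\big).
\end{equation*}
Then $\sum_l\|\theta_{b_{\alpha,l}}\|_{L^2}^2\leq C\epsilon^4$ for each $\alpha$. If a cycle $\rho\in\T_0$ has diameter at most $\epsilon$, its points $x_i$ lie in some $B_{2\epsilon}(\alpha)$, and then $b_{\alpha,l}(\rho)=\langle S(\rho),h_l\rangle$. On $\G_N$ this gives
\begin{equation*}
0<|S(\rho)|^2=\sum_l\langle[b_{\alpha,l}],S(\rho)\rangle^2\leq|S(\rho)|^2\sum_l|[b_{\alpha,l}]|^2 .
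\end{equation*}
Hence $\sum_{\alpha,l}|[b_{\alpha,l}]|^2\geq1$. By Proposition \ref{prop: key}, Lemma \ref{lem: energy}(2) and \eqref{eqn: eta b}, the upper limit of the probability of this event is at most $C\sum_{\alpha,l}\|\theta_{b_{\alpha,l}}\|_{L^2}^2\leq C\epsilon^2$.
\end{proof}

\begin{Rmk}
The limiting probability in (2) is never zero, even when the cost has infinite rank. It equals one exactly when every $\theta_{S^h}$ is a gradient, that is, when the $H$-valued matrix $D^2_{xy}S(x,x)$ is symmetric for all $x$. For the family of costs in Remark \ref{rmk: resonance}, it is $1/\det(I+tK)$ at every non-resonant $t$. We expect the formula to hold at the resonant values too, but our proof does not show this.
\end{Rmk}

\newpage

\begin{appendices}

\section{Empirical measures and determinants of gradients}
The only input from random matching theory is the planar case of \cite[Theorem 1.1]{GTS}.

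\begin{Lem}\label{lem: matching}
Let $\mu$ be a probability density, bounded above and away from zero, on a bounded connected Lipschitz domain in $\R^2$. Let $\mu_N$ be the empirical measure of $N$ independent points with law $\mu$. For every $\alpha>2$, we have $W_\infty(\mu_N,\mu)\leq C_\alpha N^{-1/2}\log^{3/4}N$ outside an event of probability $O(N^{-\alpha/2})$.
\end{Lem}

We also use two standard facts on the cube $(0,1)^n$. The first is Lipschitz truncation \cite[Proposition A.1]{FJM}. For $F\in W^{1,1}((0,1)^n;\R^n)$ and $t>0$, there is a $Ct$-Lipschitz map $\tilde F$ with
\begin{equation*}
|\{F\neq\tilde F\}|\leq\frac Ct\int_{\{|DF|>t\}}|DF| .
\end{equation*}
The second is that the minors of the gradient are weakly-$*$ continuous along sequences which converge weakly-$*$ in $W^{1,\infty}$ \cite{Ball}. Combining the two is an idea of \cite{KZhang}.

\begin{Lem}\label{lem: minors}
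Let $F_N$ be random elements of $W^{1,1}((0,1)^n;\R^n)$, and let $A_N$ be random matrix fields with $|A_N|\leq C_0$. Suppose that $\E\|F_N\|_{L^1}+\E\|DF_N-A_N\|_{L^1}\to0$. Then $\E\int\det(A+A_N)\,d\vartheta\to\det A$ for every constant matrix $A$.
\end{Lem}
\begin{proof}
We place all the variables on one probability space. By passing to almost surely convergent subsequences and using bounded convergence, we reduce to deterministic sequences. Truncate with $t=2C_0$. On $\{|DF_N|>t\}$ we have $|DF_N|\leq2|DF_N-A_N|$, so $|\{F_N\neq\tilde F_N\}|\to0$. The maps $\tilde F_N$ are uniformly Lipschitz and tend to $0$ in measure, hence weakly-$*$ in $W^{1,\infty}$. Therefore $\int\det(A+D\tilde F_N)\to\det A$. Finally, $D\tilde F_N-A_N$ is bounded and tends to $0$ in measure.
\end{proof}

\section{Proof of Lemma \ref{lem: decomposition}}\label{sec: proof lem}
\begin{proof}
Write $\theta_b=g\eta+\nabla\psi$ with $\eta=\Lambda\theta_b$. The function $b_1=b-\partial_{(0,\eta)}e-\psi(y)$ has $\theta_{b_1}=0$. So $b_2=b_1-b_1(x,x)$ vanishes on the diagonal with its gradient, and
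\begin{equation*}
b_2(x,y)=\tfrac12q(x)(y-x,y-x)+O(|y-x|^3)
\end{equation*}
for a smooth symmetric tensor $q$. For a smooth field $\xi$ and a smooth function $\zeta$, differentiating the expansion $e=\frac12g(x)(y-x,y-x)+O(|y-x|^3)$ gives
\begin{equation*}
\partial_{(\xi,\xi)}e+\zeta(y)e=\tfrac12(\mathcal L_\xi g+\zeta g)(y-x,y-x)+O(|y-x|^3),
\end{equation*}
where $\mathcal L_\xi$ is the Lie derivative. It is therefore enough to solve
\begin{equation}\label{eqn: conformal}
\mathcal L_\xi g+\zeta g=q,\qquad\xi\text{ tangent to }\partial X,
\end{equation}
and to take $v_b=(\xi,\xi+\eta)$.

A smooth Riemannian metric on a closed disk is conformal to the Euclidean metric of the closed unit disk, through a diffeomorphism which is smooth up to the boundary \cite[Chapter 3]{Jost}. Since \eqref{eqn: conformal} does not depend on coordinates, we may assume that $g=\sigma|dw|^2$ on $\{w\in\mathbb C:|w|\leq1\}$. Regard $\xi$ as a complex function. The trace-free part of $\mathcal L_\xi g$ is $2\sigma\operatorname{Re}(\partial_{\overline w}\xi\,d\overline w^2)$. Write the trace-free part of $q$ as $2\sigma\operatorname{Re}(\beta\,d\overline w^2)$. We need
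\begin{equation*}
\partial_{\overline w}\xi=\beta\ \text{ in the disk},\qquad\operatorname{Re}(\overline w\xi)=0\ \text{ on }|w|=1,
\end{equation*}
and the trace of \eqref{eqn: conformal} then determines $\zeta$.

Extend $\beta$ to a smooth function with compact support by a fixed continuous linear extension operator. Its Cauchy transform $\xi_0$ satisfies $\partial_{\overline w}\xi_0=\beta$ in the disk. The Schwarz integral gives a holomorphic function $F$, smooth up to the boundary, with $\operatorname{Re}F=\operatorname{Re}(\overline w\xi_0)$ on $|w|=1$. Then $\xi=\xi_0-wF$ satisfies both conditions. Each step is linear and continuous in the $C^\infty$ topology.
\end{proof}

\end{appendices}
\end{document}
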